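# A FEASIBLE METHOD FOR SECOND ORDER STATIONARY POINTS OF SEMI-INFINITE PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deterministic adaptive subdivision method is given for nonconvex semi-infinite programs over boxes. Its iterates are feasible, and as the tolerances tend to zero, every accumulation point of its outputs is a Karush–Kuhn–Tucker point that also satisfies a weak second order necessary condition. We assume a feasible starting point, Lipschitz gradients in the decision variable, a lower curvature bound in the index variable, and the extended Mangasarian–Fromovitz constraint qualification. We do not assume the reduction ansatz, strict complementarity, or genericity. The main tool is a test that, with $n$ variables and curvature tolerance $\gamma$, uses $O(n\log^2(1/\gamma))$ proximal steps either to find a better feasible point or to certify an approximate form of the condition. For fixed index dimension, the number of convex subproblems is polynomial in $n$, the problem constants, and the inverse tolerances. An example shows that the algorithm of Wang and Yuan can converge to a point violating the condition, even when all its subproblems are solved to strict local optimality.

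**Key words.** semi-infinite programs, feasible method, adaptive subdivision, second order necessary conditions

**AMS subject classifications.** 90C34, 90C26, 90C30

## 1. Introduction.

We study the semi-infinite program

$$(P)\qquad \min_{x\in X}\ f(x)\quad\text{s.t.}\quad g(x,y)\le 0\quad\forall y\in Y,$$

where $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$ are compact boxes with nonempty interior. We write

$$\psi(x)=\max_{y\in Y}g(x,y),\qquad F=\{x\in X\mid\psi(x)\le0\},\qquad A(x)=\{y\in Y\mid g(x,y)=0\}.$$

Such problems arise in approximation, control, and robust design; see [6, 14].

Plain discretization of $Y$ enlarges $F$, so feasible iterates require other constructions. Restriction of the right-hand side [20] gives feasible, nearly optimal points, but it solves nonconvex subproblems globally. Adaptive convexification [9, 23] needs only local solvers and reaches first order stationary points. Wang and Yuan [24] use shifted constraints at the nodes of an adaptive subdivision. Under the extended Mangasarian–Fromovitz constraint qualification (EMFCQ), they prove finite termination at a feasible approximate Karush–Kuhn–Tucker (KKT) point, and convergence to KKT points as the tolerances vanish [24, Theorems 3.13 and 3.14].

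Later work has concentrated on rates. Seidel and Küfer [22] obtain quadratic convergence when the limit is strongly stable and satisfies the reduction ansatz, that is, when its active indices are nondegenerate lower level maximizers. Complexity bounds for approximate KKT points are proved in [18, 19] for lower level problems that are concave or satisfy a Łojasiewicz-type condition. These results do not exclude saddle points. Second order conditions for (P) have long been known [13, 15], but we know of no method based on local or convex subproblems that is proved to attain them without lower level regularity.

Saddle avoidance has been studied more fully in nonsmooth optimization. Randomly initialized or perturbed proximal methods avoid saddles at which there is a smooth active manifold or a smooth Moreau envelope [4, 5]. For functions with Lipschitz gradients, methods for a Goldstein-type second order condition are given in [12, 17], and hardness results for deterministic methods in [11].

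The difficulty for (P) is twofold. A subdivision creates corners, which can turn a saddle into a local minimizer. Also, without regularity there is no reduced Hessian whose eigenvectors could be followed.

In this paper we strengthen the two theorems of [24] from first order to second order. We construct a deterministic descent method with feasible iterates and the following properties.

* It stops, after an explicitly bounded number of convex programs, at an approximate KKT point with a quantitative second order certificate (Theorem 3.7).
* As the tolerances vanish, every accumulation point satisfies the second order necessary condition of Definition 2.3 (Theorem 3.8).

The condition is the two-sided part of the coderivative condition of [3, 16]. For $C^2$ data, under the reduction ansatz and with a unique multiplier, it implies the classical weak second order condition, including the shift terms. It does not cover the whole critical cone in general; section 4.3 explains why. Compared with [24], we additionally need $\nabla f$ to be Lipschitz and derivative bounds in $x$ to be known. We allow any $m$ and solutions on the boundary of $X$, and accordingly state EMFCQ relative to $X$.

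Section 2 contains a motivating example and the optimality conditions. The method and its analysis occupy section 3. Section 4 gives extensions and comparisons, and section 5 concludes.

## 2. Preliminaries.

Norms are Euclidean, $D$ is the diameter of $X$, and $N_X$ is its normal cone. The following assumptions hold throughout.

**(A1)** The functions $f$ and $g(\cdot,y)$ are differentiable near $X$, and $g,\nabla_xg$ are continuous on $X\times Y$. Constants $L,G>0$ and $\alpha\ge0$ are known such that $\|\nabla f\|\le G$ on $X$, the maps $\nabla f$ and $\nabla_xg(\cdot,y)$ are $L$-Lipschitz on $X$, and $g(x,\cdot)+\frac\alpha2\|\cdot\|^2$ is convex on $Y$ for every $x\in X$.

**(A2)** A point $x^0\in F$ is known, and EMFCQ holds: for every $x\in F$ there is $u\in X$ with $\nabla_xg(x,y)^\top(u-x)<0$ for all $y\in A(x)$.

Constants as in (A1) exist whenever the data are $C^2$. Convex subproblems and symmetric eigenvalue problems are assumed to be solved exactly.

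### 2.1. Motivation.

Let $X=[-1,1]\times[-1,3]$, $Y=[-1,1]$, and

$$f(x)=x_2-\tfrac32x_1^2+x_1^4,\qquad g(x,y)=2x_1y-y^2-x_2 .$$

Then $F=\{x\in X\mid x_2\ge x_1^2\}$ and EMFCQ holds. The origin is a KKT point. It is not a local minimizer, because $f(t,t^2)=-t^2/2+t^4$.

Apply the algorithm of [24] with the exact parameter $\alpha=2$. A subinterval with midpoint $\bar y$ and length $h$ contributes the constraint

$$x_2\ge x_1^2+|x_1-\bar y|\,(h-|x_1-\bar y|). \tag{2.1}$$

For the initial subdivision $\{-1,1\}$ this reads $x_2\ge2|x_1|$. Since $2-3t+4t^3>0$ on $[0,1]$, the origin is the only KKT point of the first approximate problem.

After any sequence of trisections, one subinterval has midpoint $0$ and all others satisfy $|\bar y|\ge h$. By (2.1) the origin remains feasible, and the central subinterval imposes $x_2\ge h|x_1|$. Hence the origin is a strict local minimizer of every approximate problem. An exact local solver reaches it in the first iteration and, when warm started, stays there for all tolerances.

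### 2.2. Upper bounds and the proximal map.

For a box $B\subseteq Y$ put $\omega(B)=\frac\alpha8\operatorname{diam}(B)^2$. If $\bar y$ is its center, then $g(x,y)+\frac\alpha2\|y-\bar y\|^2$ is convex in $y$ and is maximal over $B$ at a vertex. This gives the bound of [24]:

$$g(x,y)\le\max_{y'\in\operatorname{vert}B}g(x,y')+\omega(B)\qquad\forall (x,y)\in X\times B. \tag{2.2}$$

To *trisect* a box is to cut each edge into three equal parts. A *subdivision* is a family of boxes obtained from $\{Y\}$ by trisections.

We measure EMFCQ by

$$\sigma(x)=-\min_{u\in X}\{\psi(u)+L\|u-x\|^2\}, \tag{2.3}$$

and denote a minimizer in (2.3) by $\hat x$.

**LEMMA 2.1.** *The function $\sigma(\cdot)$ is continuous, and $\sigma_*=\min_{x\in F}\sigma(x)$ is positive.*

*Proof.* Continuity follows from compactness of $X$. If $\psi(x)<0$, take $u=x$. If $\psi(x)=0$, then (A2) and Danskin's formula give a feasible direction of $X$ along which $\psi$ has a negative derivative. In both cases $\sigma(x)>0$, and $F$ is compact. □

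Fix $\sigma\in(0,\sigma_*]$; section 4.1 removes the need to know such a number. Set

$$c=\max\left\{\frac{6(G+1)D}{\sigma},\ (G+2)\sqrt{\frac2{L\sigma}}\right\},\qquad \rho=2(1+c)L. \tag{2.4}$$

With $\varphi=f+c\max\{\psi,0\}$, define the scaled Moreau envelope

$$E(w)=\min_{u\in X}\left\{\varphi(u)/\rho+\tfrac12\|u-w\|^2\right\}. \tag{2.5}$$

Note that $\rho E\le f$ on $F$. The next lemma is standard.

**LEMMA 2.2.** *The minimizer $\pi(w)$ in (2.5) is unique. The function $Q=\frac12\|\cdot\|^2-E$ is convex, with $\nabla Q=\pi$. The map $\pi$ is $2$-Lipschitz, and $\nabla E(w)=w-\pi(w)$ is $1$-Lipschitz.*

*Proof.* By (A1), $\varphi+\frac\rho4\|\cdot\|^2$ is convex on $X$. Thus $\varphi/\rho+\frac12\|\cdot\|^2$, restricted to $X$, is strongly convex with modulus $\frac12$, and $Q$ is its conjugate. Consequently $\nabla Q=\pi$ and

$$(\pi(w)-\pi(w'))^\top(w-w')\ge\tfrac12\|\pi(w)-\pi(w')\|^2 .$$

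Both Lipschitz bounds follow from this inequality. □

### 2.3. Necessary conditions.

For $x\in F$ let $N(x)=N_X(x)+\operatorname{cone}\{\nabla_xg(x,y)\mid y\in A(x)\}$, and put

$$\Gamma=\{(x,v)\mid x\in F,\ v\in\nabla f(x)+N(x)\}.$$

Thus $(x,v)\in\Gamma$ means that $x\in F$ and

$$v\in\nabla f(x)+\sum_i\lambda_i\nabla_xg(x,y_i)+N_X(x) \tag{2.6}$$

for finitely many $\lambda_i\ge0$ and $y_i\in A(x)$. For such indices,

$$\nabla_xg(x,y_i)^\top(\hat x-x)\le\psi(\hat x)+\tfrac L2\|\hat x-x\|^2\le-\sigma .$$

Multiplying (2.6) by $\hat x-x$ therefore gives

$$\sum_i\lambda_i\le(G+\|v\|)D/\sigma. \tag{2.7}$$

A point $x$ is a KKT point if $(x,0)\in\Gamma$. Under EMFCQ every local minimizer is one [14]. Following [24], we call $x\in F$ an $(\epsilon,\delta)$ *KKT point* if (2.6) holds with $\|v\|\le\epsilon$, $\lambda_i\ge0$, and at most $n$ indices satisfying $-\delta\le g(x,y_i)\le0$.

**DEFINITION 2.3.** *Let $x^*$ be a KKT point. We call $(d,q)\in\mathbb R^n\times\mathbb R^n$ a curvature pair at $x^*$ if*

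$$q^\top(x-x^*)-d^\top v=o(\|x-x^*\|+\|v\|)\quad\text{as }(x,v)\to(x^*,0)\text{ in }\Gamma. \tag{2.8}$$

*We call $x^*$ a second order KKT point if $d^\top q\ge0$ for every curvature pair.*

If $f$ is $C^2$ and no constraint is active, the curvature pairs are $(d,\nabla^2f(x^*)d)$. Replacing "$=o$" by "$\le o$" in (2.8) gives the combined second order subdifferential, whose nonnegativity at local minimizers of prox-regular functions is proved in [16, Theorem 4.3]. So the necessity of our condition is not new; Corollary 3.4 gives a short proof. The next proposition expresses the condition through the data.

**PROPOSITION 2.4.** *Let $x^*$ be a KKT point.*

(i) *Let $V$ be a continuous vector field near $x^*$ with $V(x)\perp N(x)$ for all $x\in F$ near $x^*$. If $\vartheta=V^\top\nabla f$ is differentiable at $x^*$, then $(V(x^*),\nabla\vartheta(x^*))$ is a curvature pair.*

(ii) *Let $f,g$ be $C^2$. Suppose there is exactly one finite nonnegative measure $\lambda$ on $A(x^*)$ with $0\in\nabla f(x^*)+\int\nabla_xg(x^*,y)\,d\lambda+N_X(x^*)$. Let $d\perp N_X(x^*)$. Suppose a continuous map $\xi$, defined on a neighborhood $U$ of $A(x^*)$ in $Y$, satisfies $\xi_j(y)=0$ whenever $y_j$ is at a bound of $Y$, and*

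$$\nabla_xg(x^*,y)^\top d+\nabla_yg(x^*,y)^\top\xi(y)=0\qquad\forall y\in U. \tag{2.9}$$

*Then $(d,q)$ is a curvature pair, where*

$$q=\nabla^2f(x^*)d+\int\left(\nabla^2_{xx}g(x^*,y)d+\nabla^2_{xy}g(x^*,y)\xi(y)\right)d\lambda(y). \tag{2.10}$$

*Proof.* (i) Near $(x^*,0)$ we have $\vartheta(x)=V(x)^\top v$ on $\Gamma$. Hence $\vartheta(x^*)=0$ and $V(x^*)^\top v=\vartheta(x)+o(\|v\|)$, which gives (2.8).

(ii) Let $(x_k,v_k)\to(x^*,0)$ in $\Gamma$, with multiplier measures $\lambda_k$ on $A(x_k)$. Their masses are bounded by (2.7). Since $\int g(x_k,y)\,d\lambda_k=0$, every weak limit is supported on $A(x^*)$, and it is a multiplier at $x^*$. By uniqueness, $\lambda_k\to\lambda$ weakly. For large $k$, we have $d\perp N_X(x_k)$, and $A(x_k)$ lies in a fixed compact subset of $U$.

Put $\Xi(x,y)=\nabla_xg(x,y)^\top d+\nabla_yg(x,y)^\top\xi(y)$. At an active index $y$ the second term vanishes, because $y$ maximizes $g(x,\cdot)$ over $Y$. Hence

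$$d^\top v_k=d^\top\nabla f(x_k)+\int\Xi(x_k,y)\,d\lambda_k .$$

The same identity at $x^*$, together with (2.9), gives $d^\top\nabla f(x^*)=0$. Also by (2.9),

$$\Xi(x_k,y)=\nabla_x\Xi(x^*,y)^\top(x_k-x^*)+o(\|x_k-x^*\|)$$

uniformly on that compact set. Weak convergence now yields $d^\top v_k=q^\top(x_k-x^*)+o(\|x_k-x^*\|)$. □

Part (ii) contains the classical case. Suppose the reduction ansatz holds: at each active index $y^i$, with $J$ the set of its coordinates not at a bound, $\nabla^2_{JJ}g$ is negative definite and $\partial g/\partial y_j\ne0$ for $j\notin J$. Then $A(x^*)$ is finite, and

$$\Theta(y)=\big(\nabla_Jg(x^*,y),\ (y_j-y^i_j)_{j\notin J}\big)$$

is a $C^1$ coordinate system near $y^i$. For $d\perp N(x^*)$, Hadamard's lemma gives $\nabla_xg(x^*,y)^\top d=\chi(y)^\top\Theta(y)$ with $\chi$ continuous. So (2.9) holds with

$$\xi_J=-\chi_J,\qquad \xi_j=-\chi_j\,\frac{y_j-y_j^i}{\partial g/\partial y_j}\quad(j\notin J).$$

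Differentiation at $y^i$ gives $\xi_J(y^i)=-(\nabla^2_{JJ}g)^{-1}\nabla^2_{Jx}g\,d$. With a unique multiplier, $d^\top q\ge0$ thus becomes

$$d^\top\Big(\nabla^2f(x^*)+\sum_i\lambda_i\big[\nabla^2_{xx}g-\nabla^2_{xJ}g(\nabla^2_{JJ}g)^{-1}\nabla^2_{Jx}g\big](x^*,y^i)\Big)d\ge0\quad\forall d\perp N(x^*). \tag{2.11}$$

This is the condition of [13] on the lineality space of the critical cone. Zero multipliers are allowed. At the origin in section 2.1, its left side equals $-3+2=-1$ for $d=(1,0)$.

Part (ii) also applies to degenerate indices. For example, $g=x_1^2-x_2-(y-x_1)^4$ satisfies (2.9) at $x^*=0$ with $d=(1,0)$ and $\xi=1$ near $y=0$.

## 3. Numerical method.

The method has two levels. The inner level evaluates $\pi$ approximately by adaptive subdivision and returns a feasible point. The outer level uses these evaluations to search for curvature pairs with $d^\top q<0$.

### 3.1. Approximation.

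For $w\in\mathbb R^n$ and a subdivision $T$, consider

$$(P(w,T))\qquad\begin{array}{ll}\min\limits_{x\in X,\ t\ge0}& f(x)+ct+\frac\rho2\|x-w\|^2\\ \text{s.t.}& g(x,y)+\omega(B)\le t\quad\forall B\in T,\ y\in\operatorname{vert}B.\end{array}$$

The substitution $t'=t+\frac L2\|x\|^2$ makes this a convex program satisfying the Slater condition. Its solution $(z,t)$ therefore has multipliers $\lambda_i\ge0$, attached to active pairs $(B_i,y_i)$, such that

$$\rho(w-z)\in\nabla f(z)+\sum_i\lambda_i\nabla_xg(z,y_i)+N_X(z),\qquad\sum_i\lambda_i\le c. \tag{3.1}$$

The last inequality is an equality if $t>0$.

**ALGORITHM 1. PROXIMAL STEP WITH ACCURACY $\eta$.**

1. Solve $(P(w,T))$ for the current subdivision $T$, obtaining $(z,t)$.
2. If some boxes with $\omega(B)>\eta$ have an active constraint, trisect them and go to step 1.
3. Return $z(w)=z$ and $e(w)=f(z)/\rho+\frac12\|z-w\|^2$. Keep $T$ for the next call.

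There are $3^{mk}$ boxes of depth $k$, each with $\omega(B)=9^{-k}\omega(Y)$. Summing over the depths with $9^k<\omega(Y)/\eta$ shows that the total number of trisections, over all calls, is at most

$$\tfrac32\,(\omega(Y)/\eta)^{m/2}. \tag{3.2}$$

In particular, every call terminates. Only returned points are used as iterates; intermediate solutions in step 1 need not be feasible.

**LEMMA 3.1.** *Let $x\in F$, $\|w-x\|\le1/\rho$, and $0<\eta\le L/\rho^2$. Then $z(w)$ belongs to $F$ and is a $(\rho\|z(w)-w\|,\eta)$ KKT point whose multipliers sum to at most $c$. Moreover,*

$$\|z(w)-\pi(w)\|^2\le\eta/L,\qquad 0\le e(w)-E(w)\le\eta/(2L).$$

*Proof.* Write $z=z(w)$. The function $f(u)+\sum_i\lambda_ig(u,y_i)+\frac\rho2\|u-w\|^2$ is strongly convex with modulus $\rho/2$. By (3.1), $z$ minimizes it over $X$. Since $g(z,y_i)=t-\omega(B_i)\ge-\eta$, we obtain

$$\varphi(u)+\tfrac\rho2\|u-w\|^2\ge f(z)+\tfrac\rho2\|z-w\|^2-c\eta+\tfrac\rho4\|u-z\|^2\quad\forall u\in X. \tag{3.3}$$

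Take $u=x$ and put $M=\rho\|z-w\|$. Using $2\rho c\eta\le1$, we get $M^2\le2+2G(M+1)$. Thus $M\le2G+2$ and $\rho\|z-x\|\le2G+3$. By (2.3) and (2.4),

$$\begin{aligned}\nabla_xg(z,y_i)^\top(\hat x-z)&\le\psi(\hat x)+\eta+L\|\hat x-x\|^2+L\|x-z\|^2\\&\le-\sigma+\frac{L(2G+4)^2}{\rho^2}\le-\frac\sigma2 .\end{aligned}$$

Multiplying (3.1) by $\hat x-z$ gives $\sum_i\lambda_i\le2(3G+2)D/\sigma<c$. Hence $t=0$, and $z\in F$ by (2.2).

Among the nonnegative representations of $\sum_i\lambda_i\nabla_xg(z,y_i)$ by the same gradients, choose a basic one with minimal coefficient sum. It uses at most $n$ indices, which proves the KKT assertion.

Finally, (3.3) at $u=\pi(w)$ and strong convexity in (2.5) give

$$\tfrac14\|z-\pi(w)\|^2\le e(w)-E(w)\le c\eta/\rho-\tfrac14\|z-\pi(w)\|^2 .$$

Both estimates follow, since $c/\rho\le1/(2L)$. □

For a center $x$, a radius $r>0$, and $\zeta=(d,q)$, define

$$p(s)=\frac{\pi(x+rs)-\pi(x)}r,\qquad R(s)=q^\top p(s)-d^\top(s-p(s)),\qquad\beta(x,r;\zeta)=\max_{\|s\|\le1}|R(s)|. \tag{3.4}$$

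By part (iii) below, $\beta$ measures how far $(d,\rho q)$ is from being a curvature pair at scale $r$.

**LEMMA 3.2.**

(i) *If $\operatorname{dist}(w,F)\le1/\rho$, then $(\pi(w),\rho\nabla E(w))\in\Gamma$.*

(ii) *If $(x,v)\in\Gamma$ and $\|v\|\le1$, then $\pi(x+v/\rho)=x$.*

(iii) *At a KKT point $x^*$, $(d,\rho q)$ is a curvature pair if and only if $\beta(x^*,r;(d,q))\to0$ as $r\to0$.*

*Proof.* For (i), let $\eta\to0$ in Lemma 3.1. There are at most $n$ indices, the multipliers are bounded, and $N_X$ has a closed graph. So (3.1) passes to the limit along a subsequence.

For (ii), the multipliers sum to at most $c$ by (2.7). The derivation of (3.3) then applies with $z=x$, $w=x+v/\rho$, and $\eta=0$.

For (iii), note that $\pi(x^*)=x^*$ by (ii). By (i) and (ii), the map $w\mapsto(x,v)=(\pi(w),\rho\nabla E(w))$ parametrizes $\Gamma$ near $(x^*,0)$. It is Lipschitz, with Lipschitz inverse $w=x+v/\rho$. For $w=x^*+rs$ we have $\rho q^\top(x-x^*)-d^\top v=\rho rR(s)$, and the equivalence follows. □

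### 3.2. Adaptive subdivision algorithm.

The following inequality is the basis of the method. It shows that a pair with $d^\top q<0$ yields descent as soon as $R$ is small on a single segment.

**LEMMA 3.3.** *Let $s(\theta)=\theta d-(1-\theta)q$. For all $x,d,q$ and $r>0$,*

$$E(x+rd)\le E(x)+r\,d^\top\nabla E(x)+r^2\left(\tfrac12d^\top q-\int_0^1R(s(\theta))\,d\theta\right). \tag{3.5}$$

*Proof.* Put $\tilde Q(s)=r^{-2}\big(Q(x+rs)-Q(x)-r\pi(x)^\top s\big)$. By Lemma 2.2, $\tilde Q\ge0$ and $\nabla\tilde Q=p$. Since $s'(\theta)=d+q$ and $(d+q)^\top p(s)=R(s)+d^\top s$,

$$\tilde Q(d)\ge\tilde Q(d)-\tilde Q(-q)=\int_0^1R(s(\theta))\,d\theta+\tfrac12d^\top(d-q).$$

Insert this into the identity $E(x+rd)=E(x)+r\,d^\top\nabla E(x)+r^2(\frac12\|d\|^2-\tilde Q(d))$. □

**COROLLARY 3.4.** *Every local minimizer $x^*$ of (P) is a second order KKT point.*

*Proof.* By Lemma 3.2, $\pi(x^*)=x^*$, and $\pi(w)$ is feasible and close to $x^*$ when $w$ is close to $x^*$. For such $w$, $E(w)\ge f(\pi(w))/\rho\ge E(x^*)$. Hence (3.5) gives $d^\top q\ge-2\beta(x^*,r;\zeta)$ for unit $\zeta$ and small $r$. Apply Lemma 3.2(iii). □

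Choose tolerances $\epsilon\in(0,1]$, $\delta>0$, and $\gamma\in(0,\frac12)$. We take $\epsilon$ to be a power of $\frac12$, rounding down if necessary. Set

$$r_0=\frac\epsilon\rho,\qquad\nu=\frac{\gamma^2r_0}{256\sqrt n},\qquad\eta=\min\{\delta,L\nu^2\},\qquad S=\frac12\begin{pmatrix}0&I\\ I&0\end{pmatrix}. \tag{3.6}$$

Then $\zeta^\top S\zeta=d^\top q$. The algorithm tries a pair on which this form is negative. If the trial fails, it finds a point where $|R|$ is large and adds a rank one penalty to the form. The penalty is large on the failed pair and small on every pair with small $\beta$.

**ALGORITHM 2. SECOND ORDER FEASIBLE METHOD.**

1. Set $x=x^0$ and $T=\{Y\}$.
2. Compute $\bar z=z(x)$. If $f(\bar z)\le f(x)-\rho\gamma r_0^2/8$, set $x=\bar z$ and repeat this step. Otherwise set $r=r_0$.
3. Set $W=S$.
4. Let $\mu=-\lambda_{\min}(W)$. If $\mu\le\gamma$, go to step 7. Otherwise take a corresponding unit eigenvector $\zeta=(d,q)$, with its sign chosen so that $d^\top(x-\bar z)\le0$.
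5. Compute $z(x+rd)$. If its objective value is at most $f(x)-\rho\gamma r^2/8$, make it the new $x$ and go to step 2.
6. With $a=d+q$ and $s(\theta)$ as in Lemma 3.3, let
$$h(\theta)=\frac{e(x+rs(\theta))}{r^2}-\frac{\theta\,a^\top(x-\bar z)}r+\theta\|q\|^2-\frac{\theta^2}2a^\top q .$$
Starting from $[0,1]$, bisect repeatedly and keep a half on which the increment of $h$ is largest, until the length is at most $\mu/32$. Values already computed are reused. At the final left endpoint $\theta$, set
$$s=s(\theta),\qquad\tilde p=\frac{z(x+rs)-\bar z}r,\qquad b=(\tilde p-s,\ \tilde p).$$
Replace $W$ by $W+bb^\top/(b^\top\zeta)^2$ and go to step 4.
7. If $r<1/\rho$, double $r$ and go to step 3. Otherwise return $x$ and $\bar z$.

We call the execution of steps 3–6 at one radius a *test*. Learning from a failed trial follows the idea of null steps in bundle methods. The determinant and trace argument in Lemma 3.6 is of the kind used for quasi-Newton methods and linear bandits [1, 2].

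### 3.3. Convergence analysis.

Every call of Algorithm 1 is made within distance $1/\rho$ of the current $x$. By induction and Lemma 3.1, all points $z(w)$ and all iterates are feasible, and

$$\|z(w)-\pi(w)\|\le\nu,\qquad0\le e(w)-E(w)\le\nu^2/2. \tag{3.7}$$

In step 6 we have $\|s\|\le1$ and $\|\tilde p-p(s)\|\le2\nu/r$. Lemma 2.2 gives $\|p(s)\|\le2$ and $\|p(s)-s\|\le1$. Hence, for every unit vector $\zeta'$ with residual $R'$ defined by (3.4),

$$\|b\|^2\le6,\qquad|b^\top\zeta'-R'(s)|\le3\nu/r. \tag{3.8}$$

**LEMMA 3.5.** *In step 6, $|b^\top\zeta|\ge\mu/8$. One pass through steps 5 and 6 uses at most $\log_2(256/\gamma)$ calls of Algorithm 1.*

*Proof.* Put $\kappa=\nu/r$. Since $\gamma<\mu\le\frac12$, we have $\kappa\le\mu/512$. The trial in step 5 failed and $f(x)\ge\rho E(x)$, so (3.7) gives

$$E(x+rd)\ge E(x)-\gamma r^2/8-\nu^2/2 .$$

Also $d^\top\nabla E(x)\le\nu$ and $d^\top q\le\zeta^\top W\zeta=-\mu$. By (3.5),

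$$-\int_0^1R(s(\theta))\,d\theta\ge\tfrac38\mu-2\kappa .$$

Let $h_0$ be $h$ with $E$ in place of $e$, so that $0\le h-h_0\le\kappa^2/2$. From the identity

$$R(s)=q^\top s-a^\top\big(\nabla E(x+rs)-\nabla E(x)\big)/r$$

we see that $\theta\mapsto R(s(\theta))$ is $4$-Lipschitz, and that

$$|h_0'(\theta)+R(s(\theta))|=|a^\top(\bar z-\pi(x))|/r\le\sqrt2\,\kappa .$$

Hence $h(1)-h(0)\ge\frac38\mu-4\kappa$.

Bisection does not decrease the difference quotient of $h$, and the final length $\ell$ lies in $(\mu/64,\mu/32]$. The final difference quotient of $h_0$ is therefore at least

$$\tfrac38\mu-4\kappa-\kappa^2/(2\ell)\ge\tfrac38\mu-5\kappa .$$

By the mean value theorem, $-R\ge\frac38\mu-7\kappa$ somewhere in the final interval. At its left endpoint, $-R\ge\frac14\mu-7\kappa$. Now (3.8) gives $-b^\top\zeta\ge\frac14\mu-10\kappa\ge\mu/8$.

There are two endpoint evaluations and at most $\log_2(64/\gamma)$ bisections, which gives the count. □

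**LEMMA 3.6.** *Let $\tau\in[\gamma,\frac12]$. In any test, the number of updates of $W$ made with $\mu>\tau$ is at most*

$$K(\tau)=8n\log_2(32/\tau)\le40n/\tau .$$

*Proof.* The updates are positive semidefinite. Hence $I+W\succeq\frac12I$, and $\mu$ is nonincreasing during a test, so the updates in question come first. Since $\zeta^\top(I+W)\zeta=1-\mu\le1$, the Cauchy–Schwarz inequality gives

$$(b^\top\zeta)^2\le b^\top(I+W)^{-1}b .$$

By the matrix determinant lemma, each update at least doubles $\det(I+W)$.

Initially the determinant is $(3/4)^n$ and the trace is $2n$. By Lemma 3.5 and (3.8), an update with $\mu>\tau$ adds at most $384/\tau^2$ to the trace. After $k$ such updates, the arithmetic–geometric mean inequality gives, with $u=k/n$,

$$\tfrac34\,2^u\le(1+192u/\tau^2)^2 .$$

We may assume $u\ge1$. Then $2^u\le\frac43(256u/\tau^2)^2$. Since $u^2\le5\cdot2^{u/2}$, it follows that $2^{u/2}\le(32/\tau)^4$, which is the claim. □

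We can now prove the second order counterparts of [24, Theorems 3.13 and 3.14].

**THEOREM 3.7.** *Assume (A1) and (A2), choose the parameters by (2.4) and (3.6), and let $\Delta=f(x^0)-\min_Ff$. The iterates of Algorithm 2 are feasible and have decreasing objective values. The algorithm terminates after solving at most*

$$8n\log_2^2\!\Big(\frac{256}\gamma\Big)\left(\frac{8\rho\Delta}{\gamma\epsilon^2}+\log_2\frac2\epsilon\right)+\frac32\left(\frac{\alpha\operatorname{diam}(Y)^2}{8\eta}\right)^{m/2} \tag{3.9}$$

*convex programs $(P(w,T))$. Its output has the following properties.*

(i) *$\bar z$ is a feasible $(\epsilon,\delta)$ KKT point, and $\|\bar z-x\|\le\epsilon/\rho$.*

(ii) *For every $r\in\{r_0,2r_0,4r_0,\dots,1/\rho\}$ and every unit vector $\zeta=(d,q)$,*

$$d^\top q\ge-3\gamma-27\,n^{1/4}\sqrt{\beta(x,r;\zeta)}. \tag{3.10}$$

*Proof.* Divide the calls of Algorithm 1 into blocks, one for each test. Attach the call in step 2 to the following test, or let it form its own block if its point is accepted. By Lemmas 3.5 and 3.6, a block contains at most

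$$K(\gamma)\log_2(256/\gamma)+2\le8n\log_2^2(256/\gamma)$$

calls. An iteration that accepts a point at radius $2^ir_0$ uses $i+1\le4^i$ blocks and reduces $f$ by at least $4^i\gamma\epsilon^2/(8\rho)$. Acceptance in step 2 counts as $i=0$. Thus the accepting iterations use at most $8\rho\Delta/(\gamma\epsilon^2)$ blocks in total. The last iteration uses $\log_2(2/\epsilon)$ blocks. Each convex program either ends a call or causes a trisection, so (3.2) gives (3.9).

(i) At termination, (3.7) and the failure of step 2 imply

$$\tfrac12\|\bar z-x\|^2\le\frac{f(x)-f(\bar z)}\rho+\frac{\nu^2}2\le\frac{\gamma r_0^2}8+\frac{\nu^2}2\le\frac{r_0^2}2 .$$

Now apply Lemma 3.1 and $\eta\le\delta$.

(ii) Write $\beta=\beta(x,r;\zeta)$ and $\tau=\max\{\gamma,\,9n^{1/4}\sqrt\beta\}$. It suffices to show $d^\top q\ge-3\tau$. This is clear if $\tau>\frac12$, because $d^\top q\ge-\frac12$.

Otherwise, consider the test at radius $r$ in the last iteration. It ends with $\mu\le\gamma$, so it contains a first matrix $W$ with $\lambda_{\min}(W)\ge-\tau$. By Lemmas 3.5 and 3.6, $W-S$ is a sum of at most $40n/\tau$ matrices $bb^\top$, each with weight at most $64/\tau^2$. By (3.8), each of these vectors satisfies $|b^\top\zeta|\le\beta+3\nu/r$. Therefore

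$$d^\top q\ge-\tau-\frac{2560\,n}{\tau^3}\left(2\beta^2+\frac{18\gamma^4}{256^2\,n}\right)\ge-3\tau,$$

where the last step uses $\tau^4\ge6561\,n\beta^2$ and $\tau\ge\gamma$. □

The bound (3.10) is informative at finite tolerance. Let $V$ be a field on $X$ orthogonal to $N(\cdot)$ at the feasible points within $2r_0$ of $u=\pi(x)$. Suppose that $V$ and $\nabla\vartheta$ are $M$-Lipschitz, where $\vartheta=V^\top\nabla f$, and that $\zeta=(V(u),\nabla\vartheta(u)/\rho)$ is a unit vector. For $\|w-x\|\le r_0$ we have

$$\vartheta(\pi(w))=\rho V(\pi(w))^\top\nabla E(w),\qquad\|\pi(w)-u\|\le2r_0,\qquad\|\nabla E(w)\|\le3r_0 .$$

Subtracting the identity at $w=x$ gives $\beta(x,r_0;\zeta)\le(6+2/\rho)Mr_0$. For fixed $M$ and $\rho$, the curvature along every such field is thus at least $-O(\gamma+n^{1/4}\sqrt\epsilon)$, although the algorithm knows none of these fields.

**THEOREM 3.8.** *Assume (A1) and (A2). Let $(x_j,\bar z_j)$ be the output of Algorithm 2, from any feasible starting point, with tolerances $(\epsilon_j,\delta_j,\gamma_j)\to(0,0,0)$. Then every accumulation point $x^*$ of $\{\bar z_j\}$ is a second order KKT point of (P). In particular, (2.11) holds if the data are $C^2$, the multiplier at $x^*$ is unique, and the reduction ansatz holds there.*

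*Proof.* Pass to a subsequence with $\bar z_j\to x^*\in F$. By Theorem 3.7(i) and (3.7), $x_j\to x^*$ and $\|x_j-\pi(x_j)\|\to0$. Thus $\pi(x^*)=x^*$, and $x^*$ is a KKT point by Lemma 3.2(i).

Let $(d,\rho q)$ be a nonzero curvature pair, scaled so that $\zeta=(d,q)$ is a unit vector. Fix $r=2^{-i}/\rho$. This radius is covered by (3.10) for all large $j$, and $\beta(\cdot,r;\zeta)$ is continuous. Hence

$$d^\top q\ge-27\,n^{1/4}\sqrt{\beta(x^*,r;\zeta)} .$$

Letting $i\to\infty$ and using Lemma 3.2(iii) gives $d^\top q\ge0$. The last assertion follows from Proposition 2.4 and the derivation of (2.11). □

## 4. Generalizations and remarks.

### 4.1. Unknown EMFCQ constant.

Start with the guess $\sigma=1$. Halve it and restart Algorithm 2 in either of two cases:

* A call of Algorithm 1 ends with $t>0$.
* At the output $x$, the convex program
$$\min_{u\in X}\Big\{\max_{B\in T',\ y\in\operatorname{vert}B}\big(g(u,y)+\omega(B)\big)+L\|u-x\|^2\Big\}$$
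has value greater than $-\sigma$. Here $T'$ is a subdivision with $\omega(B)\le\sigma$ for all its boxes.

By (2.2), this value lies between $-\sigma(x)$ and $-\sigma(x)+\sigma$. Together with Lemma 3.1, this shows that neither case occurs once $\sigma\le\sigma_*/2$. So all guesses are at least $\min\{1,\sigma_*/4\}$.

In Lemma 3.1 the choice of $\sigma$ serves only to prove $t=0$. Hence Theorem 3.7 holds for the accepted run, and (3.9) also bounds each interrupted run.

For Theorem 3.8, pass to a subsequence with the same final guess. The second check gives $\sigma(x_j)\ge\sigma$, and so $\sigma(x^*)\ge\sigma$. The proofs of Lemma 3.1 and Lemma 3.2(i) then apply for $\|w-x^*\|\le1/\rho$. These and $\pi(x^*)=x^*$ give the implication of Lemma 3.2(iii) used in Theorem 3.8. Both theorems therefore hold without knowledge of $\sigma_*$.

### 4.2. When the limit is a local minimizer.

The next proposition illustrates the strength of Definition 2.3. Its second part uses a known Sard-type argument for Lipschitz maps; compare [7, 10].

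**PROPOSITION 4.1.** *Assume (A1) and (A2).*

(i) *If $\pi$ is differentiable at a second order KKT point $x^*$, then $f(x)\ge f(x^*)-o(\|x-x^*\|^2)$ as $x\to x^*$ in $F$.*

(ii) *For almost every $v\in\mathbb R^n$, every second order KKT point of the problem with objective $f(x)-v^\top x$ is a strict local minimizer with quadratic growth.*

*Proof.* (i) The matrix $H=\nabla^2E(x^*)$ exists and is symmetric. Suppose $Hu=-\kappa u$ with $\kappa>0$ and $u\ne0$. For $d=(1+\kappa)u$ and $q=-\kappa u$, we have $R(s)=q^\top s-u^\top Hs+o(1)=o(1)$ as $r\to0$, uniformly for $\|s\|\le1$. By Lemma 3.2(iii), $(d,\rho q)$ is a curvature pair with $d^\top q<0$, a contradiction. Thus $H\succeq0$, and on $F$,

$$f(x)\ge\rho E(x)=f(x^*)+\tfrac\rho2(x-x^*)^\top H(x-x^*)+o(\|x-x^*\|^2). \tag{4.1}$$

(ii) Definition 2.3 does not depend on $c$. Fix a positive integer $k$ and use $G+k$ in place of $G$ in (2.4). For $\|v\|\le k$, the perturbed problem has proximal map $w\mapsto\pi(w+v/\rho)$. By Lemma 3.2(ii), its KKT points satisfy $\rho\nabla E(x^*+v/\rho)=v$.

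Let $\Omega$ be the set where $\nabla E$ is not differentiable or has a singular derivative. By Rademacher's theorem and the area formula [8], $\rho\nabla E(\Omega)$ has measure zero. For $v$ outside this set, the matrix $H$ of the perturbed problem exists and is nonsingular at every KKT point. At a second order KKT point it is therefore positive definite, and (4.1) gives quadratic growth. Take the union of the exceptional sets over $k$. □

### 4.3. Comparison with existing methods.

Theorems 3.7 and 3.8 retain the feasibility, finite termination, and KKT conclusions of [24]. Section 2.1 shows that the additional conclusion fails for the algorithm given there.

Unlike [20], we solve no nonconvex problem globally. Unlike [4, 5], we need no randomization, active manifold, or second derivative of the envelope. The certificate (3.10) differs from Goldstein second order stationarity, so there is no conflict with the hardness results in [11].

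The use of two-sided pairs is what keeps the test tractable. Take $f(x)=\frac12x^\top Hx$ with $H$ symmetric, $X=[0,1]^n$, $g\equiv-1$, and $x^*=0$. The pairs satisfying (2.8) with "$\le o$" are exactly those with $d\le0$ and $q\le Hd$. The inequality $d^\top q\ge0$ holds for all of them if and only if $H$ is copositive. Deciding copositivity is co-NP-complete [21].

## 5. Conclusions and future work.

Under (A1) and (A2), adaptive subdivision can be combined with a deterministic curvature test so that all iterates are feasible and all limit points are second order KKT points. Each test takes $O(n\log^2(1/\gamma))$ proximal steps and needs no information about the structure of the active set.

Our results are theoretical. The constants have not been optimized, and the subdivision term in (3.9) grows exponentially with $m$. A numerical study and an analysis with inexact convex solvers remain to be done.

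## REFERENCES

[1] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, *Improved algorithms for linear stochastic bandits*, Adv. Neural Inf. Process. Syst., 24 (2011).

[2] R. H. Byrd and J. Nocedal, *A tool for the analysis of quasi-Newton methods with application to unconstrained minimization*, SIAM J. Numer. Anal., 26 (1989), pp. 727–739.

[3] N. H. Chieu, G. M. Lee, and N. D. Yen, *Second-order subdifferentials and optimality conditions for $C^1$-smooth optimization problems*, Appl. Anal. Optim., 1 (2017), pp. 461–476.

[4] D. Davis, M. Díaz, and D. Drusvyatskiy, *Escaping strict saddle points of the Moreau envelope in nonsmooth optimization*, arXiv:2106.09815.

[5] D. Davis and D. Drusvyatskiy, *Proximal methods avoid active strict saddles of weakly convex functions*, arXiv:1912.07146.

[6] H. Djelassi, A. Mitsos, and O. Stein, *Recent advances in nonconvex semi-infinite programming: Applications and algorithms*, EURO J. Comput. Optim., 9 (2021), 100006.

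[7] D. Drusvyatskiy and A. S. Lewis, *Generic nondegeneracy in convex optimization*, Proc. Amer. Math. Soc., 139 (2011), pp. 2519–2527.

[8] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, Boca Raton, FL, 1992.

[9] C. A. Floudas and O. Stein, *The adaptive convexification algorithm: A feasible point method for semi-infinite programming*, SIAM J. Optim., 18 (2008), pp. 1187–1208.

[10] J. H. G. Fu, *Curvature measures and generalized Morse theory*, J. Differential Geom., 30 (1989), pp. 619–642.

[11] J. Guan and A. M.-C. So, *On the hardness of deterministic second-order optimization of functions with Lipschitz gradients*, arXiv:2607.24120.

[12] J. Guan and A. M.-C. So, *On computing Goldstein approximate second-order stationary points of structured nonsmooth nonconvex programs*, arXiv:2607.24122.

[13] R. Hettich and H. T. Jongen, *Semi-infinite programming: Conditions of optimality and applications*, in Optimization Techniques, Part 2, Springer, Berlin, 1978, pp. 1–11.

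[14] R. Hettich and K. O. Kortanek, *Semi-infinite programming: Theory, methods, and applications*, SIAM Rev., 35 (1993), pp. 380–429.

[15] H. Kawasaki, *An envelope-like effect of infinitely many inequality constraints on second-order necessary conditions for minimization problems*, Math. Program., 41 (1988), pp. 73–96.

[16] P. D. Khanh, V. V. H. Khoa, B. S. Mordukhovich, and V. T. Phat, *Second-order subdifferential optimality conditions in nonsmooth optimization*, arXiv:2312.16277.

[17] M. Lei, T. K. Pong, M.-C. Yue, L. Zeng, and H. Zhang, *A Gaussian smoothing-based zeroth-order method for Goldstein second-order stationarity*, arXiv:2607.21258.

[18] C. Melcher, Z. Alizadeh, L. Hiett, A. Jalilzadeh, and E. Yazdandoost Hamedani, *Semi-infinite nonconvex constrained min-max optimization*, arXiv:2510.12007.

[19] C. Melcher and E. Yazdandoost Hamedani, *Max-structured nonsmooth nonconvex semi-infinite optimization*, arXiv:2612.33808.

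[20] A. Mitsos, *Global optimization of semi-infinite programs via restriction of the right-hand side*, Optimization, 60 (2011), pp. 1291–1308.

[21] K. G. Murty and S. N. Kabadi, *Some NP-complete problems in quadratic and nonlinear programming*, Math. Program., 39 (1987), pp. 117–129.

[22] T. Seidel and K.-H. Küfer, *An adaptive discretization method solving semi-infinite optimization problems with quadratic rate of convergence*, arXiv:1910.13798.

[23] O. Stein and P. Steuermann, *The adaptive convexification algorithm for semi-infinite programming with arbitrary index sets*, Math. Program., 136 (2012), pp. 183–207.

[24] S. Wang and Y. Yuan, *Feasible method for semi-infinite programs*, SIAM J. Optim., 25 (2015), pp. 2537–2560.
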